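\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\encs}[2]{\mathsf{enc}_s(#1,#2)}
\newcommand{\encpk}[2]{\mathsf{enc}_{pk}(#1,#2)}
\newcommand{\hash}[1]{\mathsf{hash}(#1)}
\newcommand{\pk}[1]{\mathsf{pk}(#1)}
\newcommand{\step}{\mathsf{step}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\Secret}{\mathsf{Secret}}
\newcommand{\Sys}{\mathbb{S}}
\newcommand{\Prot}{\mathit{Pr}}

\title{One Run Decides Parameterised Dolev--Yao Secrecy\\
under Bounded Freshness and Well-Typed Substitutions}
\author{Claude}
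\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boureanu, Ramanujam and Swain give a decidability theorem and a cut-off theorem for \textbf{parameterised secrecy}, in a Dolev--Yao model where substitutions are well typed and the agents of each role $X$ share a budget of $k_X$ nonces. We derive both from one short induction. We build a single finite system, run it in any order until it stops, and show that no agent of any system can overtake its representative in that run. Secrecy therefore fails at some size exactly when this one run leaks.

This decides secrecy in exponential time, for all budgets. It gives the cut-off of $k_X$ agents per role under those authors' standing assumption that budgets are large, which we make explicit as $k_X\ge d^{|X|}$. Here $|X|$ is the size of the role and $d$ counts the constants and other sources of atoms in the protocol. A threshold of this form is necessary, up to a constant factor in the exponent. If the first $k_X$ agents are also required to hold distinct nonces, the cut-off $k_X$ is false, and the same induction gives the cut-off $k_Xd^{|X|}$.
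\end{abstract}

\section{Introduction}

\paragraph{Context and motivation}
A Dolev--Yao intruder~\cite{DY83} may involve any number of honest sessions in an attack, and secrecy against such an intruder is undecidable~\cite{DLMS04}. Boureanu, Ramanujam and Swain~\cite{BRS26} take the number of agents in each role as a parameter and impose two restrictions. Substitutions must be well typed, and the agents of a role $X$ may together originate at most $k_X$ distinct nonces. Their main result has two parts: one can decide whether a system of some size leaks a secret \cite[Theorem~8.10]{BRS26}, and any leak already occurs with at most $k_X$ agents in each role $X$ \cite[Theorem~9.1]{BRS26}.

\paragraph{Existing routes to decidability}
Their proof collapses a large run to a small one. It then uses terminal states, normal derivations and an ordering on states to make the search for a small run terminate. Older results for finitely many nonces and bounded messages have shorter proofs. These either translate the protocol into ground Horn clauses~\cite{DLMS04}, or delete repeated events from runs and search the runs that remain~\cite{Suresh,TEB05}.

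\paragraph{From many runs to one}
We choose the small run in advance, without looking at an attack. Keep one atom from each source of atoms, and create one agent for each way of instantiating a role with the atoms kept. Let these agents move until all have finished or are blocked. Every agent of every other system has a representative among them. Consider the first time an agent gets further than its representative. All messages sent so far have also been sent, after renaming, by the representatives. So the representative can make the same move, and was not blocked after all. This is the whole argument, and Lemma~\ref{lem:main} writes it out.

\paragraph{The hypothesis of the cut-off}
Section~7.1 of~\cite{BRS26} assumes that $k_X$ is super-exponential in the size of the role, without giving a threshold. Section~9.4 there treats the assumed budgets as exponential in the size of the protocol. We use the threshold
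\begin{equation}\label{H}
 k_X\ \ge\ d^{|X|}\qquad\text{for every role }X, \tag{H}
\end{equation}
where $d\le|\Prot|$ is the number of pools of atoms (Section~\ref{sec:model}). For instance, $k_X=|\Prot|^{|X|}$ satisfies it. Section~\ref{sec:examples} shows that the cut-off $k_X$ can fail for budgets as large as $d^{\Omega(|X|)}$, and that no threshold depending on $|X|$ alone suffices. Decidability does not need~\eqref{H}.

\paragraph{Summary of comparisons}
Table~\ref{tab:compare} lists what each route has to establish. Ours has no translation, no transformation of runs and no search. It also needs no separate proof that the attack it finds is real, since that attack is a run of the protocol.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{|l|X|X|}
\hline
\textbf{Route} & \textbf{What must be proved} & \textbf{Procedure}\\
\hline
Collapse~\cite{BRS26} & Simulation of runs, terminality, a bound on witnesses, properties of the state ordering & Search over sizes, initial states and runs, or backward coverability\\
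\hline
Horn clauses~\cite{DLMS04} & Finitely many ground facts suffice; runs give derivations; derivations give runs & Saturate the ground clauses\\
\hline
Short runs~\cite{Suresh,TEB05} & Over a given finite set of atoms, deleting repeated events preserves runs and leaks & Search the runs without repetition\\
\hline
This paper & No agent overtakes its representative & Execute one run\\
\hline
\end{tabularx}
\caption{Routes to deciding secrecy with boundedly many nonces.}
\label{tab:compare}
\end{table}

\paragraph{Contribution}
For well-typed substitutions and bounded freshness per role, we give a self-contained proof of decidability for all budgets (Theorem~\ref{thm:decide}) and of the cut-off $(k_X)_X$ under~\eqref{H} (Theorem~\ref{thm:cutoff}). The procedure takes time $2^{O(|\Prot|\log|\Prot|)}$. The bound in~\cite{BRS26} is doubly exponential for the budgets assumed there.

\section{Related Work}

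The ingredients of the proof are known. What we add is their arrangement into a single invariant.

\subsection{Deciding Dolev--Yao Secrecy}

Besides~\cite{BRS26}, the closest work is that of Durgin, Lincoln, Mitchell and Scedrov~\cite{DLMS04}. They obtain an exponential-time bound for bounded messages and nonces, in the absence of disequality tests. Our maximal run is an operational counterpart of their saturation, and we claim no improvement on their complexity class. That an event need not be repeated underlies the treatment of a fixed finite set of atoms by Suresh~\cite{Suresh}, in the model he developed with Ramanujam, and by \c{T}iplea, Enea and B\^{\i}rjoveanu~\cite{TEB05}. Guttman and Thayer~\cite{GT05} collapse redundant local runs in strand spaces.

Mapping many atoms to one representative is also a standard device. Comon-Lundh and Cortier~\cite{CC04} use it for agent identities. For nonces it is a common abstraction, discussed by Chr\'etien, Cortier and Delaune~\cite{CCD15}. The maps $h$ and $\hat h$ below play the same part as their namesakes in~\cite{BRS26}. The difference is that we keep agents apart when their inputs differ after renaming.

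\subsection{Parameterised and Monotone Systems}

Saturation is familiar in parameterised verification, for example for reconfigurable broadcast networks~\cite{DSTZ12}. The form of our induction comes from the \emph{least action principle} for abelian networks, which says that a legal execution never gets ahead of a complete one. See Bond and Levine~\cite[Lemma~4.3]{BL16}, who credit the argument to Diaconis and Fulton. We apply the idea across two different systems, but use no result of that theory.

\bigskip
Sections~\ref{sec:prelim} and~\ref{sec:model} fix the model. Section~\ref{sec:examples} explains the hypotheses of the cut-off and is not used in its proof. The proof occupies Sections~\ref{sec:maps}--\ref{sec:cutoff}, and Section~\ref{sec:scope} discusses its scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{Terms and Types}

Each \emph{atom} has sort name, nonce or key. Terms are built freely from atoms and variables by pairing, $\mathsf{enc}_s$, $\mathsf{enc}_{pk}$, $\mathsf{hash}$, and the symbols $\pk{u}$, $u^{-1}$ and $\mathsf{sh}(u,v)$ for public, private and shared long-term keys. Typing is homomorphic: the \emph{type} of a ground term is the expression obtained by replacing each atom with its sort. A type therefore fixes the shape of a term.

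\subsection{Dolev--Yao Deduction}

For ground terms, $K\vdash t$ means that $t$ can be obtained from the set $K$ by the \emph{synthesis} rules
\[
\frac{u\quad v}{\pair uv}\qquad
\frac{u\quad k}{\encs uk}\qquad
\frac{u\quad \pk k}{\encpk u{\pk k}}\qquad
\frac{u}{\hash u}
\]
and the \emph{analysis} rules
\[
\frac{\pair uv}{u}\qquad
\frac{\pair uv}{v}\qquad
\frac{\encs uk\quad k}{u}\qquad
\frac{\encpk u{\pk k}\quad k^{-1}}{u}.
\]
We need two standard facts, and include their proofs for completeness.

\begin{lemma}[Ground deduction]\label{lem:dy}\leavevmode
\begin{enumerate}
\item[(i)] Let $f$ map atoms to atoms, and extend it homomorphically to ground terms. If $K\vdash t$ and $f(K)\subseteq K'$, then $K'\vdash f(t)$.
\item[(ii)] For finite $K$, whether $K\vdash t$ is decidable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Applying $f$ to an instance of a rule gives an instance of the same rule.

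(ii) Let $S$ be the set of subterms of $K\cup\{t\}$. Compute, in polynomial time, the closure $C\subseteq S$ of $K$ under the rule instances whose conclusion is in $S$. Let $Y$ be the closure of $C$ under synthesis. The premises of a synthesis rule are subterms of its conclusion, so $Y\cap S=C$ by induction.

Consider an analysis step with premises in $Y$. If the term being opened is not in $C$, it was synthesised, so its components are already in $Y$. If it is in $C$, then the key premise, if there is one, is either a subterm of it or a term $k^{-1}$, which cannot be synthesised. In both cases the key is in $C$, and hence so is the conclusion. Thus $Y$ is closed under all the rules, and $K\vdash t$ holds exactly when $t\in C$.
\end{proof}

\section{Protocol Model \& Parameterised Secrecy}\label{sec:model}

We spell out the model of~\cite[Sections~4 and~7]{BRS26}.

\subsection{Protocols}

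\paragraph{Pools and variables}
The atoms are partitioned into $d$ nonempty \emph{pools}, each of a single sort and possibly infinite. A \emph{constant}, that is, an atom written in the protocol, forms a pool by itself. Each variable ranges either over one pool or over all ground terms of one type. A substitution is \emph{well typed} if it respects these ranges.

Pools only record where atoms come from. In~\cite{BRS26}, the agent-indexed copies $x_1,x_2,\dots$ of a name, nonce or key $x$ of a role make up one pool. The intruder's own atoms make up one pool for each sort.

\paragraph{Roles}
A protocol $\Prot$ has finitely many roles. A role $X$ consists of a finite sequence of \emph{sends} $!t$ and \emph{receives} $?t$, a finite set $L_X$ of initially known terms, and a finite set $\Secret_X$ of variables and constants. The variables for data originating in $X$ are its \emph{own} variables, and each of them ranges over a pool. The protocol also gives a finite list of terms that the intruder may know initially, such as names, public keys and its own nonces and keys. We write $\Pub$ for the set of their well-typed ground instances.

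\paragraph{Sizes}
We write $|X|$ for the number of atomic positions in the terms describing $X$. A variable of compound type counts once for each leaf of its type. We write $|\Prot|$ for the length of the whole description, with types written out and pools listed. Thus $d,|X|\le|\Prot|$.

\subsection{Runs and Systems of Size \texorpdfstring{$n$}{n}}

\paragraph{States}
A state $s$ of size $n=(n_X)_X$ has agents $1_X,\dots,(n_X)_X$ for each role $X$, and a finite set $K_I^s$ of terms held by the intruder. An agent $i$ of role $X$ has a well-typed substitution $\sigma_i$ for the variables of $X$, and a counter $\step_i^s$ of the actions it has performed. Its knowledge is
\[
K_i^s=\sigma_i\bigl(L_X\cup\{t : {?t}\text{ is among the first }\step_i^s\text{ actions of }X\}\bigr).
\]

\paragraph{Transitions}
An agent $i$ that has not finished may perform its next action, and increase its counter by one, as follows.
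\begin{itemize}
\item A send $!t$ requires $K_i^s\vdash\sigma_i(t)$, and adds $\sigma_i(t)$ to the intruder's set.
\item A receive $?t$ requires $K_I^s\vdash\sigma_i(t)$.
\end{itemize}
Addressees are omitted, since all messages pass through the intruder. Substitutions do not change along a run. This gives the same traces as binding variables on receipt: for $\sigma_i$, take the bindings that $i$ eventually makes, extended in any well-typed way.

\paragraph{Bounded freshness}
A state is \emph{initial} if all counters are $0$ and the intruder holds a finite subset of $\Pub$. Fix a budget $k_X\ge1$ for each role. An initial state is \emph{admissible} if, for each $X$, the own nonce variables of all agents of role $X$ take at most $k_X$ distinct values in total. The system $\Sys(n)$ consists of the runs from admissible initial states of size $n$. A role whose budget is too small for even one agent never takes part, so we assume that such roles have been removed.

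In~\cite{BRS26}, agents of role $X$ whose indices agree modulo $k_X$ also share their own atoms. Our proofs apply with or without this condition. The further requirement that other agents hold \emph{different} nonces is considered in Example~1 and Proposition~\ref{prop:strict}.

\subsection{Leaky Runs}

\begin{definition}[Parameterised secrecy]
A state $s$ is \emph{bad} if $K_I^s\vdash\sigma_i(a)$ for some agent $i$, of role $X$ say, and some $a\in\Secret_X$. A run is \emph{leaky} if it reaches a bad state. Given $\Prot$ and $(k_X)_X$, the \emph{parameterised secrecy problem} is to decide whether $\Sys(n)$ has a leaky run for some $n$.
\end{definition}

The cut-off theorem of~\cite{BRS26} also asks that the small run start in a \emph{minimal} initial state. We use the word in the sense in which the proof there establishes it~\cite[Lemma~7.2]{BRS26}: the folding $i\mapsto 1+((i-1)\bmod k_X)$ of agent indices acts on the state as the identity.

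\section{Two Examples}\label{sec:examples}

\subsection{Example 1: The Small System Must Be Allowed to Reuse Nonces}

Let $a$ and $b$ be distinct names, with $\Pub=\{a,b\}$. The only role $A$ has a variable $x$ of type name and an own nonce $y$, with $L_A=\Secret_A=\{y\}$. Its actions are
\[
?x\,;\qquad !\encs xy\,;\qquad ?\pair{\encs ay}{\encs by}\,;\qquad !y .
\]
Two agents with the same nonce leak it, if one is given $a$ and the other $b$.

Suppose instead that all agents have distinct nonces. Until some agent performs its third action, nonces occur in messages only as keys, so none is derivable. The intruder therefore has at most one ciphertext under each nonce and cannot make another. Hence the third action is never enabled, and nothing leaks.

So if the first $k_A$ agents had to hold distinct nonces, a leak would need $k_A+1$ agents, however large $k_A$ is. The same count appears in the first example of~\cite{BRS26}. For the cut-off $k_A$ to hold, the budget must be an upper bound that need not be used up, as it is in Section~\ref{sec:model}.

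\subsection{Example 2: The Budgets Must Be Large}

Fix $q\ge3$ and $r\ge1$. The atoms are $q$ public names $0,\dots,q-1$, two keys $T$ and $C$ known only to the two roles below, and a secret $e$. All are constants, so $d=q+3$. Write $[u_1,\dots,u_j]_k$ for a tuple encrypted symmetrically under $k$.

Role $Y$ knows all the constants. It first sends an addition table, made of the $2q$ messages $[x,z,y,z']_T$ with digits $x,y$, carries $z,z'\in\{0,1\}$ and $x+z=y+qz'$. It then sends the $r$-digit counter $[0,\dots,0]_C$, receives $[q-1,\dots,q-1]_C$, and sends $e$. Role $X$ knows $T$ and $C$ and performs
\[
?[x_1,\dots,x_r]_C\,;\qquad
?[x_j,z_{j-1},y_j,z_j]_T\ \ (j=1,\dots,r)\,;\qquad
![y_1,\dots,y_r]_C ,
\]
where $z_0$ is the constant $1$ and the other entries are variables of type name.

The keys are never derivable, so ciphertexts under them can only be replayed. Each agent of role $X$ thus takes a counter value already sent and sends its successor modulo $q^r$. A leak requires each of the values $1,\dots,q^r-1$ to be sent. Hence $q^r-1$ agents of role $X$ are necessary, and together with one of role $Y$ they are sufficient, whatever the budgets.

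The cut-off $k_X$ therefore fails whenever $k_X<q^r-1$. Since $|X|=O(r)$, this quantity is $d^{\Omega(|X|)}$, so~\eqref{H} is optimal up to a constant factor in the exponent. Taking $r=1$ and letting $q$ grow shows that no threshold depending only on $|X|$ will do.

\section{A Canonical System \& Maps into It}\label{sec:maps}

Choose one \emph{representative} atom in each pool. Call a well-typed substitution \emph{canonical} if its values contain no other atoms. Let $b_X$ be the number of canonical substitutions for role $X$. Types fix the shapes of the values, and each leaf can be filled in at most $d$ ways, so
\[
b_X\le d^{|X|}.
\]

\begin{definition}[Canonical run]\label{def:canon}
The initial state $u_0$ has one agent for each role $X$ and each canonical substitution for $X$. Its intruder holds all canonical instances of the terms that define $\Pub$. From $u_0$, perform enabled actions in any order until none is enabled. Call the state reached $u_*$.
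\end{definition}

The run ends, because there are finitely many agents and each has finitely many actions. The state $u_0$ is admissible. Indeed, all its agents of role $X$ give the same values to their own variables. They use one nonce from each pool over which an own nonce variable ranges, and even a single agent of role $X$ needs that many.

\begin{definition}[Term map and agent map]
For a ground term $t$, let $\hat h(t)$ be obtained by replacing each atom with the representative of its pool. For an agent $i$ of any system, let $h(i)$ be the agent of $u_0$ with the same role and the substitution $\hat h\circ\sigma_i$.
\end{definition}

This agent exists because $\hat h$ preserves pools and types. Since $\hat h$ also fixes constants,
\begin{equation}\label{eq:commute}
\sigma_{h(i)}(t)=\hat h(\sigma_i(t))\qquad\text{for every term $t$ of the role of $i$}.
\end{equation}
For the same reasons, $\hat h(\Pub)\subseteq K_I^{u_0}$.

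\section{One Run Decides Parameterised Secrecy}\label{sec:decide}

\begin{lemma}[No agent overtakes its representative]\label{lem:main}
Let $s$ be reachable from an initial state of any size, admissible or not. Then
\[
\text{\rm(a)}\quad \step_i^s\le\step_{h(i)}^{u_*}\ \text{ for every agent }i,
\qquad\qquad
\text{\rm(b)}\quad \hat h(K_I^s)\subseteq K_I^{u_*}.
\]
\end{lemma}

\begin{proof}
First, (a) implies (b). A term of $K_I^s$ either lies in $\Pub$, or equals $\sigma_i(t)$ for a send $!t$ that some agent $i$ has performed. In the first case its image is already in $K_I^{u_0}$. In the second, (a) says that $h(i)$ has performed this send too, and by~\eqref{eq:commute} its message was $\hat h(\sigma_i(t))$.

We prove (a) by induction along the run. Initially all counters are $0$. Suppose that (a), and hence (b), holds at $s$, and that agent $i$ moves next. Then (a) is preserved unless $\step_i^s=\step_{h(i)}^{u_*}$. Assume this equality, so that $i$ in $s$ and $h(i)$ in $u_*$ face the same action of their role.
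\begin{itemize}
\item If it is $!t$, then $K_i^s\vdash\sigma_i(t)$, and $\hat h(K_i^s)=K_{h(i)}^{u_*}$ by~\eqref{eq:commute}.
\item If it is $?t$, then $K_I^s\vdash\sigma_i(t)$, and $\hat h(K_I^s)\subseteq K_I^{u_*}$ by (b).
\end{itemize}
In either case, Lemma~\ref{lem:dy}(i) shows that the corresponding set in $u_*$ derives $\hat h(\sigma_i(t))=\sigma_{h(i)}(t)$. So $h(i)$ can move in $u_*$, contrary to Definition~\ref{def:canon}.
\end{proof}

\begin{theorem}[Decidability]\label{thm:decide}
For well-typed substitutions and any freshness budgets $(k_X)_X$, some system $\Sys(n)$ has a leaky run if and only if $u_*$ is bad. In particular, parameterised secrecy is decidable.
\end{theorem}

\begin{proof}
If $u_*$ is bad, the canonical run is a leaky run of $\Sys((b_X)_X)$. Conversely, suppose that $K_I^s\vdash\sigma_i(a)$, where $s$ is reachable and $a$ is a secret of the role of $i$. By Lemma~\ref{lem:main}(b), Lemma~\ref{lem:dy}(i) and~\eqref{eq:commute}, we have $K_I^{u_*}\vdash\sigma_{h(i)}(a)$. So $u_*$ is bad.

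Computing $u_*$ and testing whether it is bad takes finitely many deduction tests, each decidable by Lemma~\ref{lem:dy}(ii).
\end{proof}

\section{The Cut-off \& the Cost of Deciding Secrecy}\label{sec:cutoff}

\subsection{The Cut-off}

\begin{theorem}[Cut-off]\label{thm:cutoff}
Assume well-typed substitutions and budgets with $k_X\ge b_X$ for every role, as is the case under~\eqref{H}. Then the following are equivalent:
\begin{enumerate}
\item some system $\Sys(n)$ has a leaky run;
\item some system $\Sys(m)$, with $m_X\le k_X$ for all $X$, has a run from a minimal initial state to a bad state.
\end{enumerate}
For arbitrary budgets, (1) is equivalent to the existence of a leaky run in $\Sys((b_X)_X)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:decide}, (1) implies that the canonical run is leaky, and that run has size $(b_X)_X$. If $b_X\le k_X$ for all $X$, folding indices modulo $k_X$ moves no agent, so $u_0$ is minimal. The converse implications are immediate.
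\end{proof}

\subsection{Strictly Rotating Nonces}

The variant in Example~1 needs no new argument. Assume that the pools of own nonces are infinite, and replace admissibility by \emph{strict rotation}: two agents of role $X$ have the same own atoms if their indices agree modulo $k_X$, and have no own nonce in common otherwise.

\begin{proposition}\label{prop:strict}
For well-typed substitutions, strict rotation and any budgets, some system has a leaky run if and only if $u_*$ is bad. In that case there is a leaky run with at most $k_Xb_X\le k_Xd^{|X|}$ agents in each role $X$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:main} does not assume admissibility, so a leak makes $u_*$ bad as before. Conversely, give the agents of role $X$ in $u_0$ the indices $1,\,1+k_X,\,\dots,\,1+(b_X-1)k_X$. Fill the gaps with agents that use new nonces for each of the other residue classes. Then perform the canonical run, leaving the added agents idle.
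\end{proof}

\subsection{Complexity}

The algorithm is Definition~\ref{def:canon}, followed by the test for badness. Let $N=|\Prot|$. The state $u_0$ has at most $N^{N+1}$ agents and at most $N^{N+1}$ intruder terms. Each agent has at most $N$ actions, and each instantiated term has size at most $N^2$. By Lemma~\ref{lem:dy}(ii), finding an enabled action or testing for badness takes time polynomial in $N^N$. The total time is therefore $2^{O(N\log N)}$. The budgets are consulted only to remove roles that cannot have an agent.

\section{Scope and Limitations}\label{sec:scope}

\paragraph{Primitives and types}
We allowed any term as a symmetric key. The proof thus covers compound keys in the free algebra, such as $\hash{\pair uv}$, which~\cite{BRS26} leaves open. We do not treat equational theories. Typing is needed only to make the number of canonical substitutions finite.

\paragraph{Tests and state}
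A secrecy claim may be restricted to agents whose partners' names lie in designated honest pools. Nothing changes, because $\hat h$ preserves pools. Disequality tests, freshness checks and mutable shared state are outside the model, and Lemma~\ref{lem:main} does not cover them. With freshness checks, secrecy for bounded protocols is NEXPTIME-complete~\cite{TBEB08}.

\paragraph{The ordering on states}
The paper~\cite{BRS26} also presents its model as a well-structured transition system, which provides a second route to decidability. We neither use nor reprove that statement, and we make no claim about the ordering on which it rests.

\section{Conclusions}

With well-typed substitutions and bounded freshness per role, one finite run contains, up to renaming, every action that can occur in a system of any size. Executing this run decides parameterised secrecy. Counting its agents gives a cut-off, which is at most $k_X$ per role when the budgets satisfy~\eqref{H}.

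\end{document}
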